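\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{parskip}
\usepackage{hyperref}

\DeclareMathOperator{\Betti}{Betti}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\Aq}{\mathcal A_{\mathrm{quad},r}}
\newcommand{\Sup}{\mathcal S_{\ge 0}}
\newcommand{\Par}{\mathcal P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
The topological complexity of a neural network of fixed depth and fixed input dimension is not bounded by any polynomial in its width. For every non-polynomial activation of Riccati type, including the logistic, hyperbolic tangent and softplus functions, we construct networks with two hidden layers of width $n$, with all weights and biases in $[-1,1]$, whose superlevel sets in the cube $(-1,1)^d$ have Betti numbers $n^{\omega(1)}$. The same holds for Lie bracket rank-drop loci. The main step is to approximate $\cos(Kx)$ on $[-1,1]$ with two hidden layers of width $K^{o(1)}$ and bounded hidden parameters.
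\end{abstract}

\title[Superpolynomial topology at depth two]{Superpolynomial Topology of Neural Network Superlevel Sets at Depth Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A classifier with score function $F$ accepts the inputs in $\{F\ge 0\}$, and the Betti numbers of this set count its pieces and holes. Bianchini and Scarselli~\cite{BS} used the largest value that an architecture can give to these numbers as a measure of its expressive power. Gharesifard~\cite{G} bounded this value, uniformly in the weights, for every activation having a derivative that solves a Riccati equation. For fixed depth and input dimension, and width $n$, his bound is $2^{O(n^2)}$. It comes from Khovanskii's theory of Pfaffian functions~\cite{Kh}.

The known evidence suggests a much smaller answer, namely growth that is exponential in the depth but polynomial in the width. This is how linear regions of ReLU networks behave~\cite{MPCB,RPKGS}, and it is the basis of Telgarsky's depth separation theorem~\cite{Tel}. For smooth activations, \cite{BS} gives a polynomial upper bound for one hidden layer of arctangent units, and examples whose complexity is exponential in the depth. Lezeau and Lotz~\cite{LL} treat one hidden layer of logistic units whose weights are rational with bounded numerators and bounded common denominator. In input dimension $d$ they bound the Gauss-map degree of the decision boundary by $O(n^d)$, show that this order is attained, and conjecture an extension to any fixed depth.

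We prove that polynomial growth in the width fails as soon as there are two hidden layers. It fails for every non-polynomial activation in the class of~\cite{G}, in every input dimension, and for every Betti number $b_0,\dots,b_{d-1}$. It continues to fail when the inputs, the weights and the biases are all confined to $[-1,1]$. Our lower bound is $n^{cd\gamma(n)}$, where $c>0$ is an absolute constant and
\[
\gamma(n):=\sqrt{\frac{\log\log n}{\log\log\log n}} .
\]
As a second application, we obtain a superpolynomial lower bound for the rank-drop loci of neural vector fields, the other family of sets studied in~\cite{G}.

The proof builds on Frijio's recent disproof of the $\tau$-conjectures for Newton polygons and for real roots~\cite{Fr}. He writes $\sum_{a<2^\mu}(-1)^a4^{-a^2}X^a$, which has $2^\mu-1$ positive roots, as a sum of products of sparse polynomials of total size $2^{o(\mu)}$. After the substitution $X=e^x$, both the exponents and the spread of the roots have order $2^\mu$. This example therefore leads only to networks whose weights, on a bounded domain, are larger than the number of zeros produced. We remove the large parameters in two steps. First, we construct a sum of real exponentials with very small exponents that imitates $e^{\ii Kx}$. It is a variant of Berry's superoscillating integral~\cite{Be}, arranged so that its coefficients are exponentials of one polynomial of degree six. This form is what allows it to be compressed by the method of~\cite{Fr}. Second, we use the Riccati equation to evaluate the compressed sum in two layers with bounded biases.

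The result is a lower bound only, and it remains far from the upper bound $2^{O(n^2)}$. It relies on delicate cancellations, so it describes the worst case and says nothing about typical or trained networks.

\section{Neural Network Superlevel Sets: The Dependence on Width}

We use the model of~\cite{G}. A network with input dimension $d$, depth $L$ and widths $n_1,\dots,n_L$ computes
\begin{gather*}
h^{(0)}(x)=x,\qquad
h^{(\ell)}(x)=\sigma\big(W^{(\ell)}h^{(\ell-1)}(x)+b^{(\ell)}\big)\in\R^{n_\ell}\quad(1\le\ell\le L),\\
F(x)=c_0+c^\top h^{(L)}(x),
\end{gather*}
where $\sigma$ acts on each coordinate. Thus the depth is the number of hidden layers. The \emph{width} is $\max_\ell n_\ell$. The entries of the $W^{(\ell)}$ and $b^{(\ell)}$ are the \emph{hidden parameters}. We call the network \emph{bounded} if the hidden parameters, $c_0$ and the entries of $c$ all lie in $[-1,1]$.

\begin{definition}
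For an integer $r\ge0$, the class $\Aq$ consists of the nondecreasing functions $\sigma\in C^{r+1}(\R)$ for which $\zeta=\sigma^{(r)}$ satisfies
\begin{equation}\label{eq:riccati}
\zeta'=a_0+a_1\zeta+a_2\zeta^2\quad\text{on }\R
\end{equation}
with real constants $a_0,a_1$ and $a_2\neq0$.
\end{definition}

The logistic function and $\tanh$ have $r=0$, and softplus has $r=1$. All members of $\Aq$ are real-analytic. We work on the cube $V=(-1,1)^d$ and put
\[
\Sup(F):=\{x\in V:\ F(x)\ge0\}.
\]
We write $b_i$ for the dimension of the $i$th singular homology group with coefficients in $\Z_2$, and $\Betti=\sum_i b_i$.

{\bf Problem Statement:} Fix $\sigma\in\Aq$, the input dimension $d$ and the depth $L$. Is there a polynomial in $n$ that bounds $\Betti(\Sup(F))$ for all networks of width at most $n$? If not, is there one for bounded networks?

If $\sigma$ is a polynomial, then $F$ has degree at most $(\deg\sigma)^L$, and the standard estimates for semialgebraic sets~\cite{BPR} give a bound that does not depend on $n$. We show that, for $L\ge2$, both answers are negative for every other $\sigma\in\Aq$.

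\section{Main Results}

All our lower bounds come from the following statement about one input.

\begin{proposition}\label{prop:cos}
There is an absolute constant $C$ with the following property. Let $\sigma\in\Aq$ be non-polynomial, and let $K$ be sufficiently large in terms of $\sigma$. Then some network with $d=1$, depth two, width at most $K^{C/\gamma(K)}$ and hidden parameters in $[-1,1]$ satisfies
\[
|F(x)-\cos(Kx)|\le 1/K\qquad\text{for all }x\in[-1,1].
\]
\end{proposition}

Multiplying $F$ by a small positive number makes the network bounded and changes neither its zeros nor its superlevel set. So a bounded network of width $K^{o(1)}$ can change its label more than $K/2$ times on $[-1,1]$.

The proposition also gives a depth separation in which the shallow network is the stronger one. A ReLU network with one input, depth $L$ and width $w$ has at most $(w+1)^L$ affine pieces. To stay within $1/2$ of $F$ on $[-1,1]$, it needs $(w+1)^L\ge K/2$. Hence ReLU networks of fixed depth cannot approximate all depth-two $\tanh$ networks with a polynomial increase in width.

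Our main theorem covers all input dimensions and all depths.

\begin{theorem}\label{thm:betti}
There is an absolute constant $c>0$ with the following property. Let $\sigma\in\Aq$ be non-polynomial, let $d\ge1$, and let $n$ be sufficiently large in terms of $\sigma$ and $d$. Let $L\ge2$ and $0\le i\le d-1$.
\begin{enumerate}
\item Some bounded network of depth $L$ and width at most $n$ satisfies
\[
b_i\big(\Sup(F)\big)\ \ge\ n^{\,c\,d\,\gamma(n)}.
\]
\item Some network of depth $L$ and width at most $n$, with unrestricted parameters, satisfies
\[
b_i\big(\Sup(F)\big)\ \ge\ n^{\,c\,dL\,\gamma(n)}.
\]
\end{enumerate}
\end{theorem}

This limits the possible extensions of the shallow bound in~\cite{LL}. By (1), the arithmetic hypothesis made there cannot be replaced at depth two by a bound on the size of the weights. Nor is it enough to impose that hypothesis on the first layer of a deeper network. Indeed, for the logistic function, precomposing with $x_j\mapsto2\sigma(x_j)-1$ turns the depth-two example into a depth-three network on $\R^d$ whose first weight matrix is the identity, and whose superlevel set is homeomorphic to the original one. We do not decide the case in which the weights of \emph{every} hidden layer lie in a fixed finite set of rationals, nor the case $L=1$.

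\subsection{Control Geometry}

For vector fields on $V$, let $\Delta^k(z)$ be the subspace spanned at $z$ by their Lie brackets of length at most $k$, and let
\[
\mathcal Z_{k,\rho}:=\{z\in V:\ \dim\Delta^k(z)\le\rho\}.
\]
When the coefficients of the fields are network outputs, \cite{G} bounds $\Betti(\mathcal Z_{k,\rho})$ in terms of the architecture. Such a bound cannot be polynomial in the width, even for two fields in dimension three.

\begin{theorem}\label{thm:control}
Let $\sigma\in\Aq$ be non-polynomial and let $n$ be sufficiently large. There are two everywhere independent vector fields on $(-1,1)^3$, whose coefficients are outputs of bounded networks of depth two and width at most $n$, such that
\[
b_0(\mathcal Z_{2,2})\ \ge\ n^{\,c\,\gamma(n)},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\section{Proof of main results}

All constants implied by $O(\cdot)$ are absolute. We write $[z^s]f$ for the coefficient of $z^s$ in $f$.

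\subsection{Mathematical Preliminaries}

We need one fact about numerical integration and one about tensor contractions. The first is \cite[Theorem~5.1]{TW}.

\begin{theorem}\label{thm:trap}
Let $f$ be holomorphic in the strip $|\im z|<1/2$ and tend to zero uniformly as $|z|\to\infty$ there. Suppose that $\int_\R|f(x+\ii y)|\,dx\le M$ for all $|y|<1/2$. Then for every $\delta>0$,
\[
\Big|\delta\sum_{x\in\delta\Z}f(x)-\int_\R f(x)\,dx\Big|\le\frac{2M}{e^{\pi/\delta}-1}.
\]
\end{theorem}

The next two lemmas are reformulations of \cite[Lemmas~3.1 and~4.1]{Fr}; that paper also records related constructions from work on satisfiability and on limit cycles. We reproduce the arguments to keep our proof self-contained. We choose the parameters of the iteration differently, which accounts for the square root in $\gamma$ where \cite{Fr} has a fourth root.

Let $\Par(m)$ be the set of partitions of the integer $m\ge0$, and let $p(m)=|\Par(m)|$. The function $p$ is nondecreasing and obeys the classical bound $p(m)\le\exp(3\sqrt m)$. Also $p((k+1)^2)\ge2^k$, because every subset of $\{2,\dots,k+1\}$ can be padded with ones. Hence strings of $k$ bits can be encoded as partitions of $(k+1)^2$.

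\begin{lemma}\label{lem:sep}
Let $m=m_1+m_2$, and let $\alpha_1,\alpha_3$ range over $\Par(m_1)$ and $\alpha_2,\alpha_4$ over $\Par(m_2)$. There are real arrays $H_0,\dots,H_{2m}$ such that
\[
\mathbf 1_{\alpha_1=\alpha_3}\mathbf 1_{\alpha_2=\alpha_4}=\sum_{s=0}^{2m}H_s(\alpha_1,\alpha_2,\alpha_3,\alpha_4),
\]
and each $H_s$ has both of the following properties.
\begin{enumerate}
\item As a matrix with rows $(\alpha_1,\alpha_2)$ and columns $(\alpha_3,\alpha_4)$, it has rank at most $(2m+1)^2p(s)$.
\item As a matrix with rows $(\alpha_1,\alpha_4)$ and columns $(\alpha_3,\alpha_2)$, it has rank at most $(2m+1)^2p(2m-s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the following elements of $\R[[x,y,z]]$, all symmetric in $x$ and $y$:
\begin{align*}
G^{13}=G^{24}&=-\log(1-zxy),\\
G^{14}=G^{23}&=\log(1-zx-zy+zxy),\\
G^{12}=G^{34}&=\log(1-x-y+zxy).
\end{align*}
For $j,k\ge1$, the \emph{mixed coefficient} $G^{vw}_{jk}=[x^jy^k]G^{vw}$ is a polynomial in $z$ of degree at most $j+k$. With variables $\xi_{v,j}$ for $1\le v\le4$ and $j\ge1$, put
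\[
Z=\prod_{v<w}Z^{vw},\qquad Z^{vw}=\exp\Big(\sum_{j,k\ge1}G^{vw}_{jk}\,\xi_{v,j}\,\xi_{w,k}\Big).
\]
For a sequence $\xi=(\xi_j)$ and a partition $\pi$ with $k_j$ parts equal to $j$, write $\xi^\pi=\prod_j\xi_j^{k_j}$, $|\pi|=\sum_j jk_j$ and $u_\pi=\prod_jj^{k_j}k_j!$. Then
\begin{equation}\label{eq:cauchy}
\exp\Big(\sum_{j\ge1}\xi_j\xi'_j/j\Big)=\sum_\pi \xi^\pi(\xi')^\pi/u_\pi .
\end{equation}
Let $Z_{\alpha_1\alpha_2\alpha_3\alpha_4}(z)$ be the coefficient of $\prod_v\xi_v^{\alpha_v}$ in $Z$. It is a polynomial of degree at most $\sum_v|\alpha_v|=2m$. Define
\[
H_s=u_{\alpha_1}u_{\alpha_2}\,[z^s]Z_{\alpha_1\alpha_2\alpha_3\alpha_4}(z).
\]
At $z=1$, both $G^{12}$ and $G^{14}$ become $\log(1-x)+\log(1-y)$, whose mixed coefficients vanish. So \eqref{eq:cauchy} gives the asserted value of $\sum_sH_s$. The factor $u_{\alpha_1}u_{\alpha_2}$ affects neither rank.

For (1), let $f_1(x)=f_3(x)=x$ and $f_2(x)=f_4(x)=(1-x)/(1-zx)$. We have
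\[
1-zxf_4(y)=\frac{1-zx-zy+zxy}{1-zy},\qquad
1-zf_2(x)f_4(y)=\frac{(1-z)(1-zxy)}{(1-zx)(1-zy)}.
\]
Thus, for $v\in\{1,2\}$ and $w\in\{3,4\}$, the series $G^{vw}$ has the same mixed coefficients as
\[
-(-1)^{v+w}\log\big(1-zf_v(x)f_w(y)\big)=(-1)^{v+w}\sum_{l\ge1}\frac{z^l}{l}f_v(x)^lf_w(y)^l .
\]
Put $\Lambda_l=\sum_{v=1,2}(-1)^v\sum_{j\ge1}([x^j]f_v^l)\,\xi_{v,j}$, and define $\Lambda'_l$ in the same way with $v=3,4$. By \eqref{eq:cauchy},
\[
Z=Z^{12}Z^{34}\exp\Big(\sum_{l\ge1}\frac{z^l}{l}\Lambda_l\Lambda_l'\Big)
=\sum_\pi\frac{z^{|\pi|}}{u_\pi}\big(Z^{12}\Lambda^\pi\big)\big(Z^{34}(\Lambda')^\pi\big).
\]
The first bracket involves only $\xi_1,\xi_2$, the second only $\xi_3,\xi_4$, and neither contains negative powers of $z$. At most $(s+1)p(s)$ partitions contribute to $[z^s]Z$. For each of them, the remaining power of $z$ can be divided between the brackets in at most $s+1$ ways. This proves (1).

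The substitution $(x,y,z)\mapsto(zx,zy,1/z)$ fixes $G^{13}$ and exchanges $G^{12}$ with $G^{14}$. Therefore
\[
Z_{\alpha_1\alpha_2\alpha_3\alpha_4}(z)=z^{2m}Z_{\alpha_1\alpha_4\alpha_3\alpha_2}(1/z),
\]
and (2) follows from (1).
\end{proof}

\begin{definition}
A \emph{contraction of type $(P,\nu,E)$} is a directed multigraph on $P$ vertices, with $\nu$ edges for each ordered pair of vertices (loops included), together with the following data. Each edge has an integer \emph{level} $m\ge0$, and the levels add up to at most $E$. Each of the two ends of an edge of level $m$ takes a label in $\Par(m)$. Each vertex has a \emph{table}, which assigns an element of a fixed commutative $\C$-algebra to every labelling of the ends at that vertex. The \emph{value} of the contraction is the sum, over all labellings that agree at the two ends of every edge, of the product of the $P$ selected table entries.
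\end{definition}

\begin{lemma}\label{lem:contract}
Let $g\ge2$ be a power of two, $P=g^{g^2}$ and $M=2P^2$. Consider a contraction of type $(P,2,Mm)$ in which every edge has level $m$. Its value is a sum of at most
\[
(2Mm+1)^{3M}\exp\big(3M\sqrt m/g\big)
\]
products of $g$ factors. Each factor is a linear combination of at most $\exp(6M\sqrt m/g)$ products of entries taken from distinct tables.
\end{lemma}

\begin{proof}
We first describe one reduction step for a contraction of type $(q^2,\nu,E)$ with $q$ and $\nu$ even. Let $M'=\nu q^4$ be its number of edges, and arrange its vertices in a $q\times q$ array. For $1\le t\le\nu/2$, pair the $t$th edge from $(i,j)$ to $(k,l)$ with the $(t+\nu/2)$th edge from $(i,l)$ to $(k,j)$. Every edge lies in exactly one pair. Call the labels of a pair at $(i,j),(i,l),(k,l),(k,j)$ respectively $\alpha_1,\alpha_2,\alpha_3,\alpha_4$. Then $\alpha_1,\alpha_2$ sit in row $i$ and $\alpha_3,\alpha_4$ in row $k$, while $\alpha_1,\alpha_4$ sit in column $j$ and $\alpha_3,\alpha_2$ in column $l$.

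Expand the two equality constraints of each pair by Lemma~\ref{lem:sep}, and fix an index $s$ for each pair. If $m'$ denotes the total level of a pair, the sums $\sum s$ and $\sum(2m'-s)$ over all pairs add up to at most $2E$. So one of them is at most $E$.

Suppose that it is the first. By Lemma~\ref{lem:sep}(1), each $H_s$ is a sum of at most $(2E+1)^2$ arrays of the form
\[
\sum_{\pi\in\Par(s)}U(\pi,\alpha_1,\alpha_2)\,U'(\pi,\alpha_3,\alpha_4).
\]
Fix one such array for each pair. Now make each row a single vertex, and replace each pair by one edge of level $s$ from row $i$ to row $k$, labelled by $\pi$. To form the table of a row, multiply the entries of its $q$ old tables by the factors $U$ and $U'$ belonging to that row, and sum over all old labels in the row. By distributivity, the term we have fixed is the value of this new contraction, which has type $(q,\nu q^2/2,E)$. If instead the second sum is at most $E$, we use Lemma~\ref{lem:sep}(2) and merge the columns.

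Thus the old value is a sum of at most $(2E+1)^{3M'/2}$ values of contractions with $q$ vertices and $M'/2$ edges. The new multiplicity $\nu q^2/2$ is again even.

Apply this step $\log_2(g^2)$ times, with $E=Mm$. The edge numbers are $M,M/2,\dots$, so we obtain at most $(2Mm+1)^{3M}$ contractions, each with $g$ vertices and $M/g^2$ edges. By the Cauchy--Schwarz inequality, each has at most
\[
\exp\Big(3\sqrt{(M/g^2)\,Mm}\Big)=\exp\big(3M\sqrt m/g\big)
\]
consistent labellings. Each labelling contributes a product of $g$ entries.

A final vertex arises from a fixed set of $P/g$ original vertices. Its entries are linear combinations of products of one entry from each of their tables. An original vertex meets $4P$ ends, so its table has at most $\exp(12P\sqrt m)$ entries. The number of these products is therefore at most $\exp(12P^2\sqrt m/g)=\exp(6M\sqrt m/g)$.
\end{proof}

\subsection{Main proofs}

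Proposition~\ref{prop:cos} is proved in three steps. We construct a long exponential sum that oscillates rapidly, compress it, and evaluate the compressed form by a network. In the first step all exponents lie in $[0,8)$, however large the frequency $\Omega$ is.

\begin{lemma}\label{lem:super}
Let $\Omega$ be sufficiently large, and let $\mu$ be an integer with $2^\mu\ge8\Omega^{30}$. There is a polynomial $\Phi\in\C[a,b]$ of degree six such that, uniformly for $t\in[-1,1]$,
\[
\sum_{0\le a,b<2^\mu}\exp\big(\Phi(a,b)+2^{3-\mu}at\big)=e^{(5+\ii\Omega)t}+O(\Omega^{-2}).
\]
\end{lemma}

\begin{proof}
Put $D=\Omega^{15}$, $s_0=1+\ii\Omega$ and $q(u)=1+u^2$. Choose $u_0\in\C$ with $q(u_0)=1/s_0$. Then
\begin{equation}\label{eq:u0}
|u_0|^2=\frac{\Omega}{\sqrt{1+\Omega^2}}\le1-\frac1{4\Omega^2}.
\end{equation}
Define
\[
J(s,u)=\exp\big(ts-D(q(u)s-1)^2\big),\qquad \Gamma(u)=\exp\big(-D(u-u_0)^2\big).
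\]
As in~\cite{Be}, the Gaussian $\Gamma$ will act as evaluation at the complex point $u_0$. The role of $J$ is to tie $s$ to $1/q(u)$ by means of a polynomial exponent.

\emph{The integral.} For real $u$, Gaussian integration gives
\[
\int_\R J(s,u)\,ds=\sqrt{\pi/D}\;\psi(u),\qquad
\psi(u):=\frac1{q(u)}\exp\Big(\frac t{q(u)}+\frac{t^2}{4Dq(u)^2}\Big).
\]
In the strip $|\im u|\le|u_0|$ we have $\re q(u)\ge1/(4\Omega^2)$ by \eqref{eq:u0}. So $\psi$ is holomorphic there and bounded by $\exp(O(\Omega^2))$. Shifting the contour gives
\[
\int_\R\Gamma(u)\psi(u)\,du=\int_\R e^{-Dv^2}\psi(u_0+v)\,dv .
\]
For real $|v|\le\Omega^{-6}$, the derivative of $1/q$ at $u_0+v$ is $O(\Omega^4)$. Hence $1/q(u_0+v)=s_0+O(\Omega^{-2})$ and
\[
\psi(u_0+v)=s_0e^{s_0t}\big(1+O(\Omega^{-2})\big).
\]
The probability density $\sqrt{D/\pi}\,e^{-Dv^2}$ gives mass at most $\exp(-\Omega^3)$ to the set $|v|>\Omega^{-6}$. Since $|e^{s_0t}|\le e$, we conclude that
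\begin{equation}\label{eq:integral}
\frac{D}{\pi s_0}\,I=e^{s_0t}+O(\Omega^{-2}),\qquad\text{where } I:=\sqrt{\pi/D}\int_\R\Gamma(u)\psi(u)\,du .
\end{equation}

\emph{The sum.} Let $\delta=2^{3-\mu}\le D^{-2}$ and $\Lambda=\delta\Z\cap[-4,4)$. We claim that
\begin{equation}\label{eq:sum}
\delta^2\sum_{s,u\in\Lambda}J(s,u)\Gamma(u)=I+O(e^{-D}).
\end{equation}
Fix $u\in\Lambda$, so that $1\le q(u)\le17$. For real $|s|\ge4$ we have $J(s,u)\le\exp(|s|-D(|s|-1)^2)$. Extending $\delta\sum_sJ(s,u)$ from $\Lambda$ to $\delta\Z$ therefore changes it by $O(e^{-8D})$. Theorem~\ref{thm:trap} applies to $J(\cdot,u)$ with $M=e^{O(D)}$, and its error is at most $\exp(O(D)-\pi D^2)$. Thus
\[
\delta\sum_{s\in\Lambda}J(s,u)=\sqrt{\pi/D}\,\psi(u)+O(e^{-8D}).
\]
On $\R$ we have $|\Gamma|\le e^D$. So the left side of \eqref{eq:sum} equals
\[
\sqrt{\pi/D}\;\delta\sum_{u\in\Lambda}\Gamma(u)\psi(u)+O(e^{-7D}).
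\]
In the strip $|\im u|<1/2$ we have $\re q\ge3/4$, and hence $\psi=O(1)$. For real $|u|\ge4$ we have $|\Gamma(u)|\le\exp(D-D(|u|-1)^2)$. So extending the last sum to $\delta\Z$ costs $O(e^{-7D})$. Theorem~\ref{thm:trap} applies to $\Gamma\psi$, again with $M=e^{O(D)}$, and \eqref{eq:sum} follows.

Finally, substitute $s=\delta a-4$ and $u=\delta b-4$, and set
\[
\Phi(a,b)=\log\frac{D\delta^2}{\pi s_0}-D\big((1+u^2)s-1\big)^2-D(u-u_0)^2 ,
\]
with any value of the logarithm. This polynomial has degree six and does not depend on $t$. The lemma follows on combining \eqref{eq:integral} with \eqref{eq:sum} and multiplying by $e^{4t}$.
\end{proof}

For the second step we adapt the digit encoding that \cite[Section~2]{Fr} uses for the square of an integer.

\begin{lemma}\label{lem:compress}
Let $g\ge2$ be a power of two and $P=g^{g^2}$. Let $w\ge P^2$ be an integer and $\mu=wP^2$. If $\Phi\in\C[a,b]$ has degree at most six and $\lambda>0$, then
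\[
\sum_{0\le a,b<2^\mu}\exp\big(\Phi(a,b)+\lambda ax\big)=\sum_{i=1}^{S}\prod_{j=1}^{g}Q_{ij}(x),
\qquad \log S=O\big(\mu/g+P^2\log\mu\big),
\]
where each $Q_{ij}$ is a complex linear combination of at most $S$ functions $e^{\lambda'x}$ with $0\le\lambda'<2^\mu\lambda$.
\end{lemma}

\begin{proof}
Write $a=\sum_{v,j=0}^{P-1}a_{vj}2^{w(v+Pj)}$ with digits $0\le a_{vj}<2^w$, and put
\[
A_v(Z)=\sum_{j=0}^{P-1}a_{vj}Z^j,\qquad A(Z)=\sum_{v=0}^{P-1}2^{wv}A_v(Z).
\]
Then $a=A(2^{wP})$. Define $B_v$ and $B$ from $b$ in the same way. The polynomial $\Phi(A(Z),B(Z))$ has degree less than $6P$. By Lagrange interpolation, there are numbers $\omega_u$, independent of $a$ and $b$, such that
\begin{equation}\label{eq:lagrange}
\Phi(a,b)=\sum_{u=0}^{6P-1}\omega_u\,\Phi\big(A(u),B(u)\big).
\end{equation}

We build a contraction on the vertices $0,\dots,P-1$, with two edges per ordered pair, over the algebra of complex functions of $x$. Vertex $v$ is responsible for the six nodes in $I_v=\{6v,\dots,6v+5\}$. The two edges from $v'$ to $v$ are meant to carry $(A_{v'}(u))_{u\in I_v}$ and $(B_{v'}(u))_{u\in I_v}$. These are $6$-tuples of integers in $[0,2^w(6P)^P)$. Since $w\ge P^2$, such a tuple has $O(w)$ bits. We may therefore fix an injective encoding of these tuples in $\Par(m)$ with $m=O(w^2)$.

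An entry of the table at $v$ is zero unless all its labels encode tuples and the outgoing labels are the values of polynomials $A_v,B_v$ of degree less than $P$ with digit coefficients. In that case $A_v$ and $B_v$ are unique, and the entry is
\[
\exp\Big(\sum_{u\in I_v}\omega_u\,\Phi(\widehat A_u,\widehat B_u)+\lambda\,2^{wv}A_v(2^{wP})\,x\Big).
\]
Here $\widehat A_u$ is the sum over $v'$ of $2^{wv'}$ times the number received for the node $u$ on the first edge from $v'$. The number $\widehat B_u$ is defined likewise from the second edges.

The consistent labellings with nonzero contribution correspond bijectively to the pairs $(a,b)$. For these, $\widehat A_u=A(u)$ and $\widehat B_u=B(u)$. By \eqref{eq:lagrange}, the value of the contraction is the given sum.

Distinct tables use disjoint sets of digits of $a$. So a product of entries from distinct tables is a constant times $e^{\lambda a'x}$ for an integer $0\le a'<2^\mu$. Now apply Lemma~\ref{lem:contract}, in which $M=2P^2$, $M\sqrt m=O(\mu)$ and $Mm=O(\mu^2)$.
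\end{proof}

The third step is where the activation enters. Let $\sigma\in\Aq$ be non-polynomial. Then $\zeta=\sigma^{(r)}$ is a nonconstant solution of \eqref{eq:riccati} that exists for all times. This forces the quadratic to have two real roots with $\zeta$ strictly between them, since every other nonconstant solution blows up in finite forward or backward time. Hence a suitable nonconstant affine function $y$ of $\zeta$ satisfies
\begin{equation}\label{eq:y}
y'=\kappa\,y(1-y),\qquad y(t)=\frac{\theta e^{\kappa t}}{1+\theta e^{\kappa t}},
\end{equation}
with constants $\kappa,\theta>0$. We combine \eqref{eq:y} with two standard devices: the expression of a product through power sums and interpolation, as in~\cite{SW}, and the approximation of powers by finite differences of neurons, as in~\cite{Pin}.

\begin{lemma}\label{lem:realize}
Let $\lambda_1,\dots,\lambda_T\in[0,\kappa]$, and let $f=\sum_{i=1}^S\prod_{j=1}^gQ_{ij}$, where each $Q_{ij}$ is a complex linear combination of the functions $e^{\lambda_lx}$. Put
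\[
y_l(x)=y(\lambda_lx/\kappa),\qquad \Pi=\prod_{l=1}^T(1-y_l).
\]
Then $\Pi^g\re f$ is a uniform limit on $[-1,1]$ of outputs of depth-two networks with hidden parameters in $[-1,1]$ and widths
\[
n_1\le T(r+gT),\qquad n_2\le4^gS(T^2+1)(T+1).
\]
\end{lemma}

\begin{proof}
Splitting each $Q_{ij}$ into its real and imaginary parts writes $\re f$ as a sum of at most $2^gS$ products $Q_1\cdots Q_g$ with real coefficients. By \eqref{eq:y}, each factor has the form $Q_j=\sum_lc_{jl}\,y_l/(1-y_l)$. So, uniformly in $x$,
\[
\Pi^gQ_1\cdots Q_g=\lim_{\varepsilon\to0}\varepsilon^{-g}\prod_{j=1}^g\Big(\prod_{l=1}^T(1-y_l+\varepsilon c_{jl}y_l)-\Pi\Big).
\]
Expand the outer product. It follows that $\Pi^g\re f$ is a uniform limit of linear combinations of at most $4^gS$ products $z_1\cdots z_T$, in which each $z_l$ is a real polynomial of degree at most $g$ in $y_l$ alone.

Let $\mathsf E$ and $\mathsf L$ be the Taylor polynomials of degree $T$ of $e^t$ and $\log(1+t)$ at $0$. The expression $\mathsf E\big(\sum_l\mathsf L(tz_l)\big)$ is a polynomial in $t$ of degree at most $T^2$. It agrees with $\prod_l(1+tz_l)$ modulo $t^{T+1}$, so its coefficient of $t^T$ is $z_1\cdots z_T$. By interpolation at $t=0,\dots,T^2$, this product is a linear combination of $T^2+1$ functions of the form
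\[
\mathsf E(U),\qquad U=\sum_{l=1}^T R_l(y_l),
\]
where the $R_l$ are real polynomials of degree at most $gT$. It remains to approximate each $\mathsf E(U)$ with $T+1$ neurons in the second layer, on top of a common first layer.

\emph{First layer.} By \eqref{eq:y} and induction, $y^{(j)}$ is a polynomial in $y$ of degree exactly $j+1$. So every polynomial in $y$ of degree at most $gT$ is a linear combination of $1,\sigma^{(r)},\dots,\sigma^{(r+gT-1)}$. These derivatives are limits of forward difference quotients, uniformly on compact sets. Take the neurons
\[
\sigma(\lambda_lx/\kappa+j\tau),\qquad 1\le l\le T,\quad 0\le j<r+gT .
\]
For small $\tau>0$ their parameters lie in $[-1,1]$, and each of the finitely many functions $U$ is as close as we wish to an affine function $\widetilde U$ of their outputs. Fix such a $\tau$.

\emph{Second layer.} As $\sigma$ is analytic and not a polynomial, there is $b\in(-\frac12,\frac12)$ with $\sigma^{(k)}(b)\ne0$ for $0\le k\le T$. For these $k$, uniformly on $[-1,1]$,
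\[
\sigma^{(k)}(b)\,\widetilde U^k=\lim_{\tau'\to0}(\tau')^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma\big(b+j\tau'\widetilde U\big).
\]
Hence $\mathsf E(\widetilde U)$ is a limit of linear combinations of the $T+1$ neurons $\sigma(b+j\tau'\widetilde U)$, $0\le j\le T$. Their weights and biases lie in $[-1,1]$ once $\tau'$ is small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cos}]
Let $g$ be the largest power of two such that $P=g^{g^2}\le(\log K)^{1/4}$. For large $K$, the ratio $g/\gamma(K)$ lies between two positive absolute constants. Set
\[
\Omega=K^4,\qquad w=\big\lceil(3+120\log_2K)/P^2\big\rceil,\qquad \mu=wP^2 .
\]
Then $w\ge P^2$, $2^\mu\ge8\Omega^{30}$ and $\mu=O(\log K)$. Lemma~\ref{lem:super} with $t=K^{-3}x$ gives, on $[-1,1]$,
\[
f(x):=\sum_{0\le a,b<2^\mu}\exp\big(\Phi(a,b)+2^{3-\mu}K^{-3}ax\big)=e^{\ii Kx}+O(K^{-3}).
\]
Lemma~\ref{lem:compress} writes $f$ as a sum of $S$ products of $g$ factors, with
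\[
\log S=O\Big(\frac{\log K}{g}+\sqrt{\log K}\,\log\log K\Big)=O\Big(\frac{\log K}{\gamma(K)}\Big).
\]
Altogether the factors involve $T\le gS^2$ exponents $\lambda_l$, all in $[0,8K^{-3})$. For large $K$ we have $8K^{-3}\le\kappa$ and $gT\le K$. In particular, Lemma~\ref{lem:realize} applies.

The derivative of $\log(1-y_l)$ is $-\lambda_ly_l=O(K^{-3})$. Therefore $(\Pi(x)/\Pi(0))^g=1+O(K^{-2})$ on $[-1,1]$, and
\[
\Pi(0)^{-g}\,\Pi(x)^g\re f(x)=\cos(Kx)+O(K^{-2}).
\]
By Lemma~\ref{lem:realize}, the left side is within $K^{-2}$ of a depth-two network with hidden parameters in $[-1,1]$; the constant $\Pi(0)^{-g}$ goes into the output layer. For large $K$ the total error is at most $1/K$, and both widths are at most $\exp(O(\log K/\gamma(K)))$.
\end{proof}

To pass from oscillation to homology, fix $d$. Say that a continuous map $\varphi:[-1,1]\to[-1,1]$ \emph{has $N$ oscillations} if there are points
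\[
-\tfrac12\le t_0<t_1<\dots<t_{2N}\le\tfrac12\qquad\text{with}\qquad(-1)^j\varphi(t_j)\ge1-\frac1{2d}.
\]

\begin{lemma}\label{lem:grid}
Let $\varphi$ have $N$ oscillations, with $N$ even, and let $0\le i\le d-1$. Then $G(x)=\sum_{l=1}^d\varphi(x_l)-(d-2i-1)$ satisfies $b_i(\Sup(G))\ge(N/2)^d$.
\end{lemma}

\begin{proof}
Let $\chi:(-1,1)\to[0,2N]$ be the piecewise linear map that interpolates $\chi(t_j)=j$ and is constant to the left of $t_0$ and to the right of $t_{2N}$. Let $\iota:[0,2N]\to[t_0,t_{2N}]$ be its right inverse. We apply both maps coordinatewise.

In the cube $Q=[0,2N]^d$, let $X$ be the set of points with at least $d-i$ even integer coordinates. Let $Y$ be the set of points with at least $i+1$ odd integer coordinates. If $x\in\iota(X)$, then
\[
\sum_l\varphi(x_l)\ge(d-i)\Big(1-\frac1{2d}\Big)-i\ge d-2i-\frac12 .
\]
If $\chi(x)\in Y$, then
\[
\sum_l\varphi(x_l)\le-(i+1)\Big(1-\frac1{2d}\Big)+(d-i-1)\le d-2i-\frac32 .
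\]
So the inclusion of $X$ in $Q\setminus Y$ factors as
\[
X\xrightarrow{\ \iota\ }\Sup(G)\xrightarrow{\ \chi\ }Q\setminus Y .
\]

Moreover, $X$ is a retract of $Q\setminus Y$. To see this, write the coordinates of $z\in Q\setminus Y$ as $z_l=o_l+v_l$, with $o_l\in[1,2N-1]$ an odd integer and $|v_l|\le1$. Let $\tau>0$ be the $(i+1)$th smallest of the numbers $|v_l|$. Replace each $z_l$ by
\[
o_l+\max\{-1,\min\{1,v_l/\tau\}\}.
\]
Even integer coordinates are left fixed, so this map is well defined and continuous. At least $d-i$ coordinates become even integers. On $X$ we have $\tau=1$, so the map is the identity there.

It follows that $H_i(X;\Z_2)$ injects into $H_i(\Sup(G);\Z_2)$. Now $X$ is the $i$-skeleton of the subdivision of $Q$ into cubes of side $2$, so $H_i(X;\Z_2)$ is its group of cellular $i$-cycles. The subdivision contains $(N/2)^d$ pairwise disjoint $d$-cubes. Taking the boundary of one $(i+1)$-face from each gives that many independent cycles.
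\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:betti}]
Let $C$ be the constant of Proposition~\ref{prop:cos}. Let $N$ be the least even integer with $N\ge n^{\gamma(n)/(2C)}$, and put $K=2\pi N$. Since $\gamma(K)/\gamma(n)\to1$, we have $dK^{C/\gamma(K)}\le n$ for large $n$.

Let $\varphi$ be the network of Proposition~\ref{prop:cos} divided by $1+1/K$. It maps $[-1,1]$ into itself. At $t_j=-\frac12+\frac j{2N}$ it satisfies $(-1)^j\varphi(t_j)\ge1-2/K$. So $\varphi$ has $N$ oscillations for large $n$.

We shall use that the depth of a network $G$ can be raised by one without changing its superlevel set. Indeed, $\sigma$ is analytic, nondecreasing and nonconstant, and hence strictly increasing. Thus $\varepsilon(\sigma(G)-\sigma(0))$ has the same sign as $G$ for every $\varepsilon>0$. This network is bounded if $G$ is bounded and $\varepsilon$ is small.

For (1), the function $G$ of Lemma~\ref{lem:grid} is computed by $d$ parallel copies of $\varphi$. A small positive multiple of $G$ is therefore a bounded network of depth two and width at most $n$, and it has $b_i\ge(N/2)^d$. We then raise its depth to $L$.

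For (2), we first show that if $\varphi_1$ and $\varphi_2$ have $N_1$ and $N_2$ oscillations, then $\varphi_2\circ\varphi_1$ has $2N_1N_2$. Consider one of the $2N_1$ intervals between consecutive marked points of $\varphi_1$. On it $\varphi_1$ crosses all of $[-\frac12,\frac12]$, so it visits the marked points of $\varphi_2$ in increasing or in decreasing order. This gives $2N_2+1$ points at which $\varphi_2\circ\varphi_1$ alternates as required, beginning and ending with a positive value. We concatenate these lists and drop the first point of each list after the first.

So for $k=\lfloor L/2\rfloor$, the $k$-fold composite of $\varphi$ has $N^k$ oscillations. It is a network of depth $2k$ and of the same width as $\varphi$. Applying Lemma~\ref{lem:grid}, and adding one layer if $L$ is odd, we get $b_i\ge(N^k/2)^d$.

Finally, $k\ge L/3$, and $N^k/2\ge N^{3k/4}$ once $N\ge16$. Both parts therefore hold with $c=1/(8C)$.
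\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Take $\varphi$ and $N$ from the preceding proof, with $d=3$, and choose $\varepsilon>0$ so that $\varepsilon\varphi$ is a bounded network. The constants $0$ and $1$ are also outputs of bounded networks. Put
\[
X_1=\partial_{z_1},\qquad X_2=\partial_{z_2}+\varepsilon\varphi(z_1)\,\partial_{z_3}.
\]
These fields are everywhere independent, and $[X_1,X_2]=\varepsilon\varphi'(z_1)\,\partial_{z_3}$. Hence
\[
\mathcal Z_{2,2}=\{z\in(-1,1)^3:\ \varphi'(z_1)=0\}.
\]
The function $\varphi$ has at least $2N$ zeros in $(-1,1)$, so $\varphi'$ has at least $2N-1$ by Rolle's theorem. It has only finitely many there, because $\varphi$ is analytic on $\R$ and not constant. Each zero of $\varphi'$ gives one component of $\mathcal Z_{2,2}$. Thus $b_0(\mathcal Z_{2,2})\ge2N-1\ge n^{c\gamma(n)}$.
\end{proof}

\end{document}
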